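# Time variation can replace a continuous covariate: identification and local minimax rates in a functional single index model with discrete scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the generalized partially linear model with functional single index $m\{\mathbf w(t)^{\mathrm T}\mathbf Z\}$ when the score vector $\mathbf Z$ takes finitely many values. With constant weights, this model is generically not identifiable. We show that movement of the weights in time can restore identifiability, and we study the resulting rates. The rates are proved for $m$ and $\mathbf w$ with $s\ge4$ bounded derivatives, positive weights, $m'$ bounded away from zero, and a nonconstant index for every score vector with unequal entries.

One estimator attains the local minimax rate wherever the model is Hölder stable with exponent above $(2s+1)/(4s-2)$. Under a covering condition on the observable risk curves, it estimates both functions at the univariate rate $n^{-s/(2s+1)}$. For scores in $\{0,\ldots,L\}^d$ and weights following a path of fixed shape from a random starting point, the amount of movement that separates nonidentifiability from covering is of order $L^{-d}$.

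Without covering, new rates appear. For two scores, a monotone weight, and nested, nonoverlapping index ranges that leave a gap, the exact rate at almost every point is $n^{-(s-1)/(2s+1-\kappa)}$. Here $\kappa$ is the Hausdorff dimension of a Cantor set determined by the support of $\mathbf Z$. We also give conditions under which binary scores suffice.

## 1. Introduction

Single index models summarize several covariates by one weighted score and leave the effect of that score unspecified. Their standard theory requires a continuous covariate. The aim of this paper is to show that this requirement can be dropped when the weights change with time, and to find what it costs.

For subject $i=1,\ldots,n$ at visit $k=1,\ldots,M$, we observe a response $D_{ik}$, a time $T_{ik}\in[0,1]$, scores $\mathbf Z_{ik}\in\mathbb R^d$ with $d\ge2$, and further covariates $\mathbf X_{ik}$. The model is
$$
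E(D_{ik}\mid \mathbf X_{ik},\mathbf Z_{ik},T_{ik})=H\big[m\{\mathbf w(T_{ik})^{\mathrm T}\mathbf Z_{ik}\}+\boldsymbol\beta^{\mathrm T}\mathbf X_{ik}\big].\tag{1}
$$
The link $H$ is known, $m$ is unknown and one-to-one, and the unknown weights $w_j(t)$ are nonnegative and sum to one. Dependence within a subject is unrestricted. A subscript $0$ marks true values.

Jiang, Ma and Wang (2015) introduced (1), extending Carroll et al. (1997), to combine cognitive test scores in a study of Huntington's disease. They chose splines for $m$ partly to accommodate discrete scores. Their theory, however, needs continuous scores: their identifiability proof differentiates in $\mathbf Z$, and their regularity conditions give the index a density at each time.

We let $\mathbf Z$ take values in a finite set $\mathcal Z$, whose elements we call *profiles*. The regression function then determines $\boldsymbol\beta$, under the usual rank condition, and finitely many *risk curves*
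$$
f_z(t)=m\{\mathbf w(t)^{\mathrm T}z\},\qquad z\in\mathcal Z .
$$
Profile $z$ sweeps the index interval $I_z=\{\mathbf w_0(t)^{\mathrm T}z:0\le t\le1\}$. We wish to recover $\mathbf w_0$, and $m_0$ on $I=\bigcup_z I_z$.

The information comes from coincidences. If one profile has the same risk at time $t$ as another has at time $t'$, then their indices agree. This links $\mathbf w(t)$ to $\mathbf w(t')$ by a linear equation free of $m$. The following *covering condition* makes these equations a contraction. Write $\mathbf 1=(1,\ldots,1)^{\mathrm T}$.

**(C)** There are sets $\mathcal B,\mathcal C\subset\mathcal Z$ and a number $\rho<1$ such that:

1. $\mathcal B\cup\{\mathbf 1\}$ spans $\mathbb R^d$;
2. each $z'\in\mathcal C$ equals $c\mathbf 1+\sum_{z\in\mathcal B}c_zz$ with $\sum_{z\in\mathcal B}|c_z|\le\rho$;
3. $\bigcup_{z\in\mathcal B}I_z\subset\bigcup_{z'\in\mathcal C}I_{z'}$.

In words, every risk level reached by a profile in $\mathcal B$ is also reached, at some time, by a more balanced profile. Since $m_0$ is one-to-one, (C) can be read off the true risk curves $f_0=(f_{0z})$.

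**Proposition 1.** *Let $\mathbf w_0$ be continuous and $m_0$ one-to-one.*

*(a) Assume (C). If $m$ is one-to-one and $(m,\mathbf w)$ has risk curves $f_0$, then $\mathbf w=\mathbf w_0$ and $m=m_0$ on $I$. Moreover, every $(m,\mathbf w)$ with $1/R\le m'\le R$ satisfies*
$$
\sup_t|\mathbf w(t)-\mathbf w_0(t)|+\sup_I|m-m_0|\le C\max_z\sup_t|f_z(t)-f_{0z}(t)|,\tag{2}
$$
*where $C$ depends only on $\mathcal Z$, $\rho$ and $R$.*

*(b) Fix a weight vector $\mathbf w^\circ$, and let distinct values among $\{\mathbf w^{\circ\mathrm T}z:z\in\mathcal Z\}$ differ by at least $h_0>0$. Suppose $\mathbf w_0\not\equiv\mathbf w^\circ$ and $|\{\mathbf w_0(t)-\mathbf w^\circ\}^{\mathrm T}z|\le h_0/4$ for all $t$ and $z$. Then $\mathbf w_0$ is not identifiable, even among pairs as smooth as $(m_0,\mathbf w_0)$.*

The proof is in Appendix A. By part (b), every finite design fails when the weights move too little. In particular, Proposition 1 of Jiang, Ma and Wang (2015) does not extend to finitely supported scores.

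The failure of identification for constant weights and discrete covariates is classical [Bierens and Hartog (1988); Ichimura (1993)]. Horowitz and Härdle (1996) estimate the coefficients of discrete covariates when a continuous one is also present. Varying coefficient models with an unknown link were studied by Kuruwita, Kulasekera and Gallagher (2011) and Zhang, Li and Xia (2015). Horowitz and Mammen (2007) obtain univariate rates for the link and the components of an additive model whose covariates have a joint density. We know of no earlier rate for (1) with finitely supported scores.

Our arguments build on three lines of work. Torgovitsky (2015) and D'Haultfœuille and Février (2015) identify models with discrete instruments by iterating maps between the instrument groups. Uniqueness for Cauchy's functional equation restricted to a curve has been studied through maximum principles and dynamical systems [Paneah (2004); Shalit (2005)]. The uniqueness mechanism in Theorem 4(b) below comes from that literature; see Shalit (2005, Theorem 2.1.8). Finally, the connection between moduli of continuity and affine estimators is due to Donoho and Liu (1991) and Donoho (1994), in convex problems. The set of regression functions in (1) is not convex, so we localize first and control a nonlinear remainder. Such a remainder also arises in the Darcy problem studied by Liu, Chang and Hu (2026).

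Section 2 gives the estimator and the main theorems. Section 3 evaluates them on examples, and Section 4 discusses their limits. All proofs are in the appendices.

## 2. Modulus of continuity and localized estimation procedure

We first define a deterministic measure of how well the risk curves determine the parameter. We then construct an estimator that attains this measure, and evaluate it for several classes of designs.

### 2.1. Notation

Fix an integer $s\ge4$ and $R>1$. Let $\Theta$ be the convex set of $\theta=(\boldsymbol\beta,m,\mathbf w)$ with $m\in C^s(\mathbb R)$, $w_j\in C^s[0,1]$, $\sum_jw_j=1$ and
$$
|\boldsymbol\beta|\le R,\quad |m(0)|\le R,\quad m'\ge1/R,\quad w_j\ge0,\quad |m^{(k)}|,\,|w_j^{(k)}|\le R\quad(1\le k\le s).
$$
A decreasing $m$ is handled by changing signs. Let $\mu_\theta$ be the right side of (1), and let $f_\theta$ be the collection of risk curves. Put
$$
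\|f\|_2^2=\sum_z\int_0^1f_z^2,\qquad \Delta(\theta,\theta')=|\boldsymbol\beta-\boldsymbol\beta'|+\|f_\theta-f_{\theta'}\|_2 .
$$

The targets of estimation form the set $\mathcal L$ of linear functionals $\beta_j$, $w_j(t)$ for $t\in[0,1]$, and $m(u)$ for $u\in I$. Their moduli at $\theta_0$ are
$$
\omega_\ell(\varepsilon)=\sup\{|\ell(\theta)-\ell(\theta_0)|:\theta\in\Theta,\ \Delta(\theta,\theta_0)\le\varepsilon\},\qquad \omega=\sup_{\ell\in\mathcal L}\omega_\ell .
$$
Finally, let $\zeta_n=n^{-s/(2s+1)}$ and $\mathcal N_n=\{\theta\in\Theta:\Delta(\theta,\theta_0)\le\zeta_n\}$. The $j$th coordinate vector is $\mathbf e_j$.

### 2.2. Estimation procedure via localization

Because $M$ is fixed, the first visit of each subject suffices for optimal rates. Split the subjects into halves of sizes $n_1$ and $n_2$. Let $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ be the root mean square norms over their first-visit covariates.

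*Step 1.* Take a smallest subset of $\Theta$ whose regression functions approximate every $\mu_\theta$ uniformly within $\zeta_n$. Let $\tilde\theta$ minimize the residual sum of squares over this finite set, using the first half.

*Step 2.* Form the localized set
$$
\Theta_n=\{\theta\in\Theta:\|\mu_\theta-\mu_{\tilde\theta}\|_{(1)}\le\zeta_n\log n\}.
$$

*Step 3.* Let $\mathbf D$ and $\boldsymbol\mu_\theta$ be the vectors of responses and means in the second half. Choose rational $(\lambda_0,\boldsymbol\lambda)$ that minimize
$$
\sup_{\theta\in\Theta_n}|\lambda_0+\boldsymbol\lambda^{\mathrm T}\boldsymbol\mu_\theta-\ell(\theta)|+|\boldsymbol\lambda|\tag{3}
$$
to within $1/n$, where $|\cdot|$ is the Euclidean norm. Set $\hat\ell=\lambda_0+\boldsymbol\lambda^{\mathrm T}\mathbf D$.

The procedure uses $s$, $R$ and $H$. It does not use $\theta_0$, the modulus, or any knowledge of how the intervals $I_z$ overlap.

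### 2.3. Asymptotic properties of the estimators

We use the following conditions.

**(A1)** Subjects are independent and identically distributed. At each visit, the density of $(\mathbf Z,T)$ on $\mathcal Z\times[0,1]$ is bounded away from zero and infinity, $\mathbf X$ is bounded, and $E\{\operatorname{var}(\mathbf X\mid\mathbf Z,T)\}$ is positive definite.

**(A2)** $H\in C^2(\mathbb R)$ and $H'>0$. Given $(\mathbf X_{ik},\mathbf Z_{ik},T_{ik})$, the residual in (1) is sub-Gaussian with a fixed variance proxy.

**(A3)** $\theta_0$ satisfies the inequalities defining $\Theta$ with a uniform positive margin.

**(A4)** $I_z$ has positive length for every profile $z$ that is not a multiple of $\mathbf 1$.

Condition (A4) excludes only weight curves that stay in one of finitely many families of parallel hyperplanes. No smoothness of the design density is needed, and $T$ may depend on $\mathbf Z$.

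**Theorem 1.** *Assume (A1)–(A4).*

*(a) Suppose that, given all covariates, the responses are independent and either normal with unit variance or, if $0<H<1$, Bernoulli. There is $c>0$ such that, for every $n$, every $\ell\in\mathcal L$ and every estimator $\check\ell$,*
$$
\sup_{\theta\in\mathcal N_n}P_\theta\{|\check\ell-\ell(\theta)|\ge\omega_\ell(n^{-1/2})/4\}\ge c .
$$

*(b) Suppose that, as $\varepsilon\to0$,*
$$
\omega(\varepsilon)=O(\varepsilon^\nu)\quad\text{for some }\nu>\frac{2s+1}{4s-2}.\tag{4}
$$
*Then $|\hat\ell-\ell(\theta)|/\omega_\ell(n^{-1/2})$ is bounded in $P_\theta$-probability as $n\to\infty$. The probability bounds are uniform over $\theta\in\mathcal N_n$, $\ell\in\mathcal L$ and the response laws allowed by (A2).*

When (4) holds, we call $\omega_\ell(n^{-1/2})$ the *local minimax rate* for $\ell$. For $\beta_j$ it equals $n^{-1/2}$. Theorem 1 reduces the statistical problem to the stability of a functional equation, which the remaining theorems analyze.

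**Theorem 2.** *(a) Under (A1)–(A4) and (C), condition (4) holds and every $\ell\in\mathcal L$ is estimated with error $O_P(n^{-s/(2s+1)})$. This is the local minimax rate for every $w_j(t)$, and for $m(u)$ at almost every $u\in I$.*

*(b) Let $\mathcal Z\supset\{0,\ldots,L\}^d$. If some weight has range of length $\sigma>0$ and $L\ge3\lceil1/\sigma\rceil+1$, then (C) holds.*

*(c) Let $\mathcal Z=\{0,\ldots,L\}^d$ and $\mathbf w_0(t)=\mathbf w^\circ+\sigma\mathbf v(t)$. Here $\mathbf v\not\equiv0$ is a fixed smooth curve with $\mathbf v(0)=0$ and $\mathbf 1^{\mathrm T}\mathbf v=0$, and $0<\sigma\sup|\mathbf v|\le1/(4d)$. The starting point $\mathbf w^\circ$ is uniform on the weight vectors whose entries are at least $1/(2d)$. There is $C=C(d,\mathbf v)$ such that, for $L\ge C$:*

- *(C) holds outside an event of probability at most $C/(\sigma L^d)$;*
- *$\mathbf w_0$ is not identifiable outside an event of probability at most $C\sigma L^d$.*

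By part (a), neither the discreteness of the scores nor the nesting of the two functions affects the rate under covering. Each function is estimated as fast as if the other were known.

Part (b) holds for every weight curve. Its order $1/L$ cannot be improved for all curves, as Proposition 1(b) shows with $\mathbf w^\circ=\mathbf 1/d$ and $h_0=1/d$. Part (c) shows that a typical curve needs much less movement: the threshold is the reciprocal of the number of profiles.

Covering also gives a fitting method that has no local solutions. Suppose estimates $\hat f_z$ are uniformly within $\eta$ of $f_{0z}$. Seek weights $\mathbf w$ and an $R$-Lipschitz function $\Gamma$ with
$$
|\Gamma\{\hat f_z(t)\}-\mathbf w(t)^{\mathrm T}z|\le R\eta\quad\text{for all }z,t.\tag{5}
$$
These constraints are linear in $(\Gamma,\mathbf w)$, and $(m_0^{-1},\mathbf w_0)$ satisfies them. Appendix A shows that every solution has $\sup|\mathbf w-\mathbf w_0|+\sup_{u\in I}|\Gamma\{m_0(u)\}-u|\le C\eta$.

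We next ask what happens when the covering has gaps. For $d=2$, write $\mathbf w_0=(a_0,1-a_0)^{\mathrm T}$ and $A=a_0([0,1])$. A profile $z=(z^{(1)},z^{(2)})$ has *contrast* $\gamma_z=z^{(1)}-z^{(2)}$. When the first weight equals $x$, its index is $u_z(x)=z^{(2)}+\gamma_zx$.

**Theorem 3.** *Assume (A1)–(A3), $d=2$ and $a_0'>0$ on $[0,1]$. Let $\mathcal Z=\{z_*,z_1,\ldots,z_J\}$, with $J\ge2$ and all contrasts nonzero. Suppose that $I_{z_1},\ldots,I_{z_J}$ lie in $I_{z_*}$ and have disjoint interiors. Define $\kappa\in(0,1]$ by*
$$
\sum_{j=1}^J|\gamma_{z_j}/\gamma_{z_*}|^\kappa=1 .
$$
*Let $g_j=u_{z_*}^{-1}\circ u_{z_j}$, and let $\Lambda\subset A$ be the nonempty compact set with $\Lambda=\bigcup_jg_j(\Lambda)$.*

*If $\kappa=1$, then (C) holds. If $\kappa<1$, then (4) holds. In that case, with $x=a_0(t)$, the local minimax rate for both $w_1(t)$ and $m\{u_{z_*}(x)\}$ is*
$$
\begin{cases}
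n^{-(s-1)/(2s+1-\kappa)}&\text{for }x\text{ in an open subset of }A\text{ of full measure},\\[2pt]
n^{-s/(2s+1)}&\text{for }x\in\Lambda .
\end{cases}
$$
*The first rate is an upper bound at every $x\in A$.*

The set $\Lambda$ exists, is unique, and has Hausdorff dimension $\kappa$ [Hutchinson (1981)]. Thus a model with smooth functions and as few as three covariate values has a minimax exponent governed by a fractal dimension.

The exponent has a simple interpretation. Coincidences copy an error in the weight into about $b^{-\kappa}$ intervals of length $b$ near $\Lambda$. Smoothness allows an error of size $b^{s-1}$ to be copied down to scale $b$. There it leaves a discrepancy of squared norm $b^{2s+1-\kappa}$, which is detectable only above $1/n$.

The exponent is also discontinuous in the design. As $\kappa\uparrow1$ it tends to $(s-1)/(2s)$, which is smaller than the value $s/(2s+1)$ at $\kappa=1$. An arbitrarily small gap therefore costs a power of $n$.

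Our last theorem allows arbitrary overlaps and covers binary scores.

**Theorem 4.** *Assume (A1)–(A3) and one of the following.*

*(a) $d=2$ and $a_0'>0$. There are two pairs of distinct profiles, the contrasts within each pair being nonzero and of the same sign. The risk curves of the first pair meet at some time, and those of the second pair meet at a different time.*

*(b) $d\ge3$ and $\mathcal Z=\{0,1\}^d$. For all $j\ge2$ we have $w_{01}'>0>w_{0j}'$ on $[0,1]$ and $I_{\mathbf e_j}\subset I_{\mathbf e_1}$. Also $I_{\mathbf e_2+\mathbf e_3}$ meets $I_{\mathbf e_1}$.*

*Then every $\ell\in\mathcal L$ is identifiable in $\Theta$, and (4) holds. Up to constants, the local minimax rate is at most $n^{-(s-1)/(2s+1)}\log n$ for every $\ell$, and at least $n^{-s/(2s+1)}$ for every $w_j(t)$. Under (b) with $d=3$, there is a weight curve for which the rate is at least $n^{-(s-1)/(2s+1)}$ on an interval of times.*

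Theorem 4 only brackets the rate. By Theorem 1, the estimator attains it wherever in that range it lies.

## 3. Evaluation on examples

*Three profiles.* Take $\mathcal Z=\{(6,0),(3,1),(5,3)\}$, with indices $6x$, $1+2x$ and $3+2x$. If the first weight stays close enough to a given constant, it is not identifiable.

If instead $a_0'>0$ and $A\supset[1/4,3/4]$, Theorem 3 applies. The set $\Lambda$ is the middle-thirds Cantor set of $[1/4,3/4]$, and $\kappa=\log2/\log3$. For $s=4$, the rate at almost every time is about $n^{-0.358}$.

Now add the profiles $(2,0)$, $(4,2)$ and $(6,4)$. The intervals $i+2A$, $0\le i\le4$, cover $6A$, so (C) holds with $\mathcal B=\{(6,0)\}$. The rate improves to $n^{-4/9}$.

*Counts.* Suppose the scores can take all nonnegative integer values, as independent Poisson counts do. By Theorem 2(b), every nonconstant continuous weight curve satisfies (C) on a finite part of the support, and is therefore identified.

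*Binary items.* With three binary items, Theorem 4(b) applies to
$$
\mathbf w_0(t)=(0.1+0.6t,\ 0.45-0.3t,\ 0.45-0.3t)^{\mathrm T}.
$$
It also applies to all admissible curves close to this one in $C^1$.

## 4. Conclusion and discussions

In model (1), time does more than modify the effect of the scores. It moves finitely many profiles across common index values, and the resulting coincidences can identify both unknown functions. Under covering, the rates are those of ordinary univariate smoothing. When the covering has gaps, identification can survive at a slower rate that depends on the geometry of the design.

Several questions remain. We have no explicit necessary and sufficient condition for identification in every finite design, and Theorem 1 gives no upper bound when (4) fails. The three-step estimator needs $s$ and $R$, and we do not claim that it is computationally efficient; the linear constraints (5) are justified only under (C). Finally, our results concern rates. Limit distributions, and the gain in constants from using all visits, are not addressed.

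## Appendix A: Proof of Proposition 1

Put $\boldsymbol\delta=\mathbf w-\mathbf w_0$ and $e_z=f_z-f_{0z}$. Suppose that $\mathbf w_0(t)^{\mathrm T}z=\mathbf w_0(t')^{\mathrm T}z'$. Then
$$
m\{\mathbf w(t)^{\mathrm T}z\}-m\{\mathbf w(t')^{\mathrm T}z'\}=e_z(t)-e_{z'}(t'),
$$
and the two arguments of $m$ differ by $\boldsymbol\delta(t)^{\mathrm T}z-\boldsymbol\delta(t')^{\mathrm T}z'$. If $m'\ge1/R$, it follows that
$$
|\boldsymbol\delta(t)^{\mathrm T}z-\boldsymbol\delta(t')^{\mathrm T}z'|\le R\{|e_z(t)|+|e_{z'}(t')|\}.\tag{6}
$$
If also $m'\le R$, then at $u=\mathbf w_0(t)^{\mathrm T}z$,
$$
|m(u)-m_0(u)|\le|e_z(t)|+R|\boldsymbol\delta(t)^{\mathrm T}z|.\tag{7}
$$

(a) Let $S=\sup_t\max_{z\in\mathcal B}|\boldsymbol\delta(t)^{\mathrm T}z|$, which is finite. Since $\boldsymbol\delta^{\mathrm T}\mathbf 1=0$, item 2 of (C) gives $|\boldsymbol\delta(t')^{\mathrm T}z'|\le\rho S$ for $z'\in\mathcal C$. Item 3 and (6) then give
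$$
S\le\rho S+2R\|e\|_\infty .
$$
Item 1 gives $\sup|\boldsymbol\delta|\le CS$. Together with (7), this proves (2).

If $m$ is merely one-to-one and $e=0$, the left side of (6) vanishes. Hence $S\le\rho S$, so $\mathbf w=\mathbf w_0$ and $m=m_0$ on $I$.

For a solution of (5), a coincidence gives $|\hat f_z(t)-\hat f_{z'}(t')|\le2\eta$. The left side of (6) is then at most $4R\eta$, and the same argument gives $\sup|\boldsymbol\delta|\le C\eta$. Finally, $|\Gamma\{m_0(u)\}-u|\le2R\eta+|\boldsymbol\delta(t)^{\mathrm T}z|$ at $u=\mathbf w_0(t)^{\mathrm T}z$.

(b) Let $\chi$ be smooth, equal to one on $[-1/4,1/4]$ and zero outside $[-1/3,1/3]$. For small $\alpha>0$, set
$$
\varphi(u)=u-\alpha\sum_c(u-c)\chi\{(u-c)/h_0\},
$$
where $c$ runs over the distinct values of $\mathbf w^{\circ\mathrm T}z$. This is a smooth increasing diffeomorphism. The weights $\mathbf w=(1-\alpha)\mathbf w_0+\alpha\mathbf w^\circ$ differ from $\mathbf w_0$ and satisfy $\mathbf w(t)^{\mathrm T}z=\varphi\{\mathbf w_0(t)^{\mathrm T}z\}$. Hence $(m_0\circ\varphi^{-1},\mathbf w)$ has the true risk curves. ∎

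## Appendix B: Proof of Theorem 1

From now on, constants may depend on $\theta_0$, $R$, $s$, $H$, the variance proxy and the design. They do not depend on $n$, $\varepsilon$ or the varying parameter $\theta$.

We use two interpolation inequalities. If $|r^{(s)}|\le C$ on an interval $U$ of length at least $b$, then
$$
\sup_U|r|\le C\{b^{-1/2}\|r\|_{L^2(U)}+b^s\},\qquad \sup_U|r'|\le C\{b^{-1}\sup_U|r|+b^{s-1}\}.\tag{8}
$$
To see this, replace $r$ on a subinterval of length $b$ by its Taylor polynomial of degree $s-1$, and use equivalence of norms on polynomials. Optimizing $b$ shows that, on a bounded subset of $C^s$ of a fixed interval,
$$
\|r\|_\infty\le C\|r\|_2^{2s/(2s+1)},\qquad\|r'\|_\infty\le C\|r\|_\infty^{1-1/s}.\tag{9}
$$

**Lemma 1.** *With probability tending to one, for $j=1,2$ and all $\theta,\theta'\in\Theta$,*
$$
C^{-1}\Delta(\theta,\theta')-Cn^{-2/3}\le\|\mu_\theta-\mu_{\theta'}\|_{(j)}\le C\Delta(\theta,\theta')+Cn^{-2/3}.
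$$

*Proof.* The arguments of $H$ are bounded. So $|\mu_\theta-\mu_{\theta'}|$ is comparable to $|(f_\theta-f_{\theta'})_{\mathbf Z}(T)+(\boldsymbol\beta-\boldsymbol\beta')^{\mathrm T}\mathbf X|$. Replace each risk curve by a step function on $N=\lceil n^{2/3}\rceil$ equal bins, with uniform error $O(1/N)$.

Let $\mathbf B$ be the vector formed by $\mathbf X$ and the variables $\sqrt N\,1\{\mathbf Z=z,\,T\in\text{bin}\}$. By (A1), $|\mathbf B|^2\le CN$. The eigenvalues of $\Sigma=E\mathbf B\mathbf B^{\mathrm T}$ are bounded above and away from zero: the conditional variance controls the coefficient of $\mathbf X$, and the density bound then controls the step function.

By the matrix Chernoff inequality [Tropp (2012), Theorem 1.1], the empirical second moment matrix of $\mathbf B$ in either half lies between $\Sigma/2$ and $2\Sigma$, except with probability $CN\exp(-cn/N)$. ∎

For a difference $\vartheta$ of parameters, write $\|\vartheta\|_{\mathcal L}=\sup_{\ell\in\mathcal L}|\ell(\vartheta)|$.

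**Lemma 2.** *There is a linear map $\dot\mu$ such that, uniformly over $\theta\in\Theta$ and the covariates,*
$$
\mu_\theta-\mu_{\theta_0}=\dot\mu(\theta-\theta_0)+O\big(\|\theta-\theta_0\|_{\mathcal L}^{2-1/s}\big).
$$

*Proof.* Put $u=\mathbf w_0(t)^{\mathrm T}z$ and $y=\{\mathbf w(t)-\mathbf w_0(t)\}^{\mathrm T}z$. Then
$$
m(u+y)-m_0(u)=(m-m_0)(u)+m_0'(u)y+(m-m_0)'(u)y+O(y^2).
$$
The first two terms are linear in $\theta-\theta_0$, and $|y|\le C\|\theta-\theta_0\|_{\mathcal L}$. If $z$ is a multiple of $\mathbf 1$, then $y=0$. Otherwise (A4) and (9), applied on $I_z$, give $|(m-m_0)'(u)|\le C\|\theta-\theta_0\|_{\mathcal L}^{1-1/s}$. A Taylor expansion of $H$ completes the proof. ∎

*Proof of part (a).* Choose $\theta$ with $\Delta(\theta,\theta_0)\le n^{-1/2}$ and $|\ell(\theta)-\ell(\theta_0)|\ge\omega_\ell(n^{-1/2})/2$. Both parameters lie in $\mathcal N_n$. The Kullback–Leibler divergence between the two sample laws is at most $CnM\Delta(\theta,\theta_0)^2\le C$. The two error probabilities of any test therefore sum to at least $e^{-C}/2$ [Tsybakov (2009), Lemma 2.6]. Apply this to the test that selects the value of $\ell$ nearer to $\check\ell$.

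*Proof of part (b).* Let the true parameter be $\theta\in\mathcal N_n$.

*Localization.* A bounded subset of $C^s$ on a compact interval has uniform $\zeta$-entropy $O(\zeta^{-1/s})$ [Kolmogorov and Tikhomirov (1959)]. So the set in Step 1 has logarithmic size at most $C\zeta_n^{-1/s}=Cn\zeta_n^2$. Let $\theta^\#$ be an element of it with $\|\mu_{\theta^\#}-\mu_\theta\|_\infty\le\zeta_n$.

Condition on the first-half covariates. Consider the unit vectors pointing from the mean vector of $\theta^\#$ to those of the other elements. By a sub-Gaussian union bound, all their inner products with the residual vector are at most $C\sqrt n\,\zeta_n$, with probability tending to one. Comparing the sums of squares at $\tilde\theta$ and $\theta^\#$ then gives
$$
\|\mu_{\tilde\theta}-\mu_{\theta^\#}\|_{(1)}^2\le C\zeta_n\|\mu_{\tilde\theta}-\mu_{\theta^\#}\|_{(1)} .
$$
Thus $\theta\in\Theta_n$ with probability tending to one.

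Work on this event and that of Lemma 1. Every $\theta'\in\Theta_n$ has $\Delta(\theta',\theta_0)\le C\zeta_n\log n$, and hence $\|\theta'-\theta_0\|_{\mathcal L}\le C(\zeta_n\log n)^\nu$. For parameters this close to $\theta_0$, condition (4) shows that the remainder in Lemma 2 is of order
$$
r_n=(\zeta_n\log n)^{\nu(2s-1)/s}=o(n^{-1/2}).
$$

*Duality.* Let $\mathcal K\subset\mathbb R^{n_2+1}$ be the closed convex hull of the points
$$
\big(\boldsymbol\mu_{\theta'}-\boldsymbol\mu_{\theta''},\ \ell(\theta')-\ell(\theta'')\big),\qquad\theta',\theta''\in\Theta_n .
$$
It is compact and symmetric. For fixed $\boldsymbol\lambda$, the best $\lambda_0$ makes the first term of (3) equal to $\frac12\max_{(\mathbf v,y)\in\mathcal K}(y-\boldsymbol\lambda^{\mathrm T}\mathbf v)$. By the minimax theorem, the infimum of (3) is therefore at most
$$
\inf_{\boldsymbol\lambda}\ \max_{(\mathbf v,y)\in\mathcal K,\ |\mathbf e|\le1}\{y-\boldsymbol\lambda^{\mathrm T}(\mathbf v-\mathbf e)\}
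=\max\{y:(\mathbf v,y)\in\mathcal K,\ |\mathbf v|\le1\}=:V .
$$

*Bounding $V$.* By approximation, it suffices to bound $y$ when $|\mathbf v|\le2$ and $(\mathbf v,y)$ is a finite convex combination of the generating points. Let the combination have weights $\pi_i$ and pairs $(\theta_i',\theta_i'')$. Set
$$
\theta^*=\theta_0+\alpha\sum_i\pi_i(\theta_i'-\theta_i'').
$$
By (A3), $\theta^*\in\Theta$ for all $\alpha$ below a fixed positive constant. Apply Lemma 2 to $\theta^*$, $\theta_i'$ and $\theta_i''$. This gives $\boldsymbol\mu_{\theta^*}-\boldsymbol\mu_{\theta_0}=\alpha\mathbf v+O(r_n)$ in each coordinate. By Lemma 1,
$$
\Delta(\theta^*,\theta_0)\le C(\alpha n^{-1/2}+r_n+n^{-2/3})\le n^{-1/2}
$$
for a small fixed $\alpha$ and all large $n$. Since $\ell(\theta^*)-\ell(\theta_0)=\alpha y$, we obtain $V\le\omega_\ell(n^{-1/2})/\alpha$.

*Conclusion.* Condition on the first half and on the first-visit covariates of the second half. On the events above, the bias and the standard deviation of $\hat\ell$ are at most $C(V+1/n)$, by (3) and (A2). Adding a small constant to $\beta_j$ or $m$, or a small multiple of $\mathbf e_j-\mathbf e_k$ to $\mathbf w$, shows that $\omega_\ell(n^{-1/2})\ge cn^{-1/2}$ uniformly in $\ell$. So the term $1/n$ is negligible, and Chebyshev's inequality finishes the proof. ∎

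## Appendix C: Proof of Theorem 2

(a) The risk curves are bounded in $C^s$. By (2) and (9), $\omega(\varepsilon)\le C\varepsilon^{2s/(2s+1)}$, which implies (4).

For the lower bounds, let $\chi$ be a smooth bump with $\chi(0)=1$. Add $cb^s\chi\{(\cdot-t)/b\}(\mathbf e_j-\mathbf e_k)$, with $k\ne j$, to $\mathbf w_0$. For small $c$ the parameter stays in $\Theta$, and $\Delta\le Cb^{s+1/2}$. Hence
$$
\omega_{w_j(t)}(\varepsilon)\ge c\,\varepsilon^{2s/(2s+1)}.\tag{10}
$$

Next let $u\in I$ be a critical value of none of the maps $t\mapsto\mathbf w_0(t)^{\mathrm T}z$. By Sard's theorem, this holds for almost every $u$. Each index spends time $O(b)$ within distance $b$ of $u$. Adding $cb^s\chi\{(\cdot-u)/b\}$ to $m_0$ therefore proves (10) for $m(u)$. Neither lower bound uses (C). Theorem 1 now gives the rates.

(b) Suppose the first weight has range of length $\sigma$, and put $j=\lceil1/\sigma\rceil$. Take
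$$
\mathcal C=\{i\mathbf 1+j\mathbf e_1:0\le i\le L-j\},\qquad\mathcal B=\{j\mathbf 1+(j+1)\mathbf e_l:1\le l\le d\}.
$$
The intervals swept by $\mathcal C$ are consecutive integer translates of an interval of length at least one, and they cover $[j,L-j]$. Those swept by $\mathcal B$ lie in $[j,2j+1]\subset[j,L-j]$. Thus (C) holds with $\rho=j/(j+1)$.

(c) *Nonidentifiability.* We have $|\sigma\mathbf v(t)^{\mathrm T}z|\le h_0/4$ with $h_0=C\sigma L$. We may assume $h_0<1/(2d)$, since otherwise the claimed probability bound is trivial. By Proposition 1(b), it suffices that $|\mathbf w^{\circ\mathrm T}\mathbf k|\ge h_0$ for all nonzero integer vectors $\mathbf k\in[-L,L]^d$.

This is automatic unless $\mathbf k$ has entries of both signs. In that case $\mathbf w^{\circ\mathrm T}\mathbf k$ has density at most $C/|\mathbf k|_\infty$. The exceptional probability is therefore at most
$$
Ch_0\sum_{\mathbf k}|\mathbf k|_\infty^{-1}\le Ch_0L^{d-1}\le C\sigma L^d .
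$$

*Covering.* Fix $t_1$ with $\mathbf v(t_1)\ne0$. Let $\bar{\mathbf v}\neq0$ and $\bar{\mathbf w}$ consist of the first $d-1$ entries of $\mathbf v(t_1)$ and $\mathbf w^\circ$. Put
$$
N=\lfloor L/\{6(d+1)\}\rfloor,\qquad h=\sigma N|\bar{\mathbf v}|_1/2 .
$$
Consider the following lattice in $\mathbb R^d$ and its dual, where $\mathbf y,\mathbf p\in\mathbb Z^{d-1}$ and $i,k\in\mathbb Z$:
$$
\mathbb L=\big\{(\mathbf y/N,\ (\bar{\mathbf w}^{\mathrm T}\mathbf y+i)/h)\big\},\qquad
\mathbb L^*=\big\{(N(\mathbf p-k\bar{\mathbf w}),\ hk)\big\}.
$$
When $N>d$, a nonzero dual vector of length at most $d$ must have $1\le|k|\le d/h$, with every entry of $k\bar{\mathbf w}$ within $d/N$ of an integer. Such a vector exists with probability at most $Ch^{-1}N^{-(d-1)}\le C/(\sigma L^d)$.

Banaszczyk (1993) proved that the covering radius of a lattice in $\mathbb R^d$, multiplied by the length of the shortest nonzero dual vector, is at most $d/2$. Outside the event above, every point of $\mathbb R^d$ is therefore within distance one of $\mathbb L$.

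Take $\mathcal B=\{6N\mathbf 1+6N(d-1)\mathbf e_l:l<d\}$, whose indices lie in $[6N,6Nd]$. For $u$ in this interval, choose a lattice point within distance one of $(2\operatorname{sign}\bar{\mathbf v},\ u/h-1)$. Set $z'=(\mathbf y,0)+i\mathbf 1$. Then
$$
|\mathbf y|_\infty\le3N,\qquad u-2h\le\mathbf w^{\circ\mathrm T}z'\le u,\qquad\sigma\mathbf v(t_1)^{\mathrm T}z'\ge2h .
$$
So the index of $z'$ passes through $u$ between times $0$ and $t_1$.

The entries of $z'$ differ by at most $6N$, and $u$ is a weighted average of them. Hence they lie in $[0,6N(d+1)]$, and $z'\in\mathcal Z$. Finally, $|\mathbf y|_1/\{6N(d-1)\}\le1/2$. The profiles so obtained form a set $\mathcal C$ satisfying (C) with $\rho=1/2$. ∎

## Appendix D: Proof of Theorem 3

Let $g_1,\ldots,g_J$, with $J\ge2$, be affine maps of a compact interval $A$ into itself. Assume that their slopes $\rho_j$ are nonzero and that their images have disjoint interiors. Define $\kappa$ by $\sum_j|\rho_j|^\kappa=1$, let $\Lambda$ be the invariant compact set, and put $q=\max_j|\rho_j|<1$.

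For a word $v=j_1\cdots j_k$, possibly empty, put $g_v=g_{j_1}\circ\cdots\circ g_{j_k}$. Let $\rho_v$ be its slope and $A_v=g_v(A)$. Group the words into the sets
$$
W_l=\{v:q^{l+1}<|\rho_v|\le q^l\},\qquad l\ge0 .
$$
No word in $W_l$ is an initial segment of another. Consequently,
$$
\text{the }A_v,\ v\in W_l,\text{ have disjoint interiors},\qquad\sum_{v\in W_l}|\rho_v|^\kappa\le1.\tag{11}
$$
Indeed, the sum is the probability that a sequence of independent letters, drawn with probabilities $|\rho_j|^\kappa$, begins with a word in $W_l$.

**Lemma 3.** *Suppose $\|\psi\|_{C^s(A)}\le C$, and each $r_j=\psi\circ g_j-\rho_j\psi$ satisfies $\|r_j\|_{L^2(A)}\le C\varepsilon$, where $0<\varepsilon<1$. Then*
$$
\sup_\Lambda|\psi|\le C\varepsilon^{2s/(2s+1)},\qquad\sup_A|\psi|\le C\varepsilon^{2(s-1)/(2s+1-\kappa)} .
$$

*Proof.* Since $\Lambda=\bigcup_jg_j(\Lambda)$, we have $\sup_\Lambda|\psi|\le q\sup_\Lambda|\psi|+\max_j\|r_j\|_\infty$. The first bound follows from (9).

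The fixed points of $g_1$ and $g_2$ differ, because otherwise their images would share an interval. Iterating $g_1$ from the fixed point of $g_2$ shows that $\Lambda$ is infinite. Fix $s$ distinct points of $\Lambda$. Let $Q\phi$ be $\phi$ minus its interpolating polynomial of degree $s-1$ at these points. Then
$$
\|Q\phi\|_\infty\le C\min\{\|\phi\|_\infty,\|\phi^{(s)}\|_\infty\}.
$$
The interpolating polynomial of $\psi$ is controlled by the first bound, which is smaller than the second. It remains to bound $Q\psi$.

Fix $b\in(0,1)$. Draw independent letters $j_1,j_2,\ldots$ with probabilities $|\rho_j|^\kappa$, and put $v_k=j_k\cdots j_1$. Let $K$ be the first $k$ with $|\rho_{v_k}|\le b$. Telescoping gives
$$
\psi=\frac{\psi\circ g_{v_K}}{\rho_{v_K}}-\sum_{k<K}\frac{r_{j_{k+1}}\circ g_{v_k}}{\rho_{v_{k+1}}}.
$$
The $s$th derivative of the first term is $O(b^{s-1})$. A word $v$ occurs among $v_0,\ldots,v_{K-1}$ with probability $|\rho_v|^\kappa$ if $|\rho_v|>b$, and never otherwise. Apply $Q$, take norms and then expectations, and use (8) on each $A_v$. This yields
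$$
\|Q\psi\|_\infty\le Cb^{s-1}+C\sum_j\sum_{|\rho_v|>b}|\rho_v|^{\kappa-1}\big\{b^{-1/2}\|r_j\|_{L^2(A_v)}+b^s\big\}.
$$
By (11) and the Cauchy–Schwarz inequality,
$$
\sum_{v\in W_l}|\rho_v|^{\kappa-1}\|r_j\|_{L^2(A_v)}\le Cq^{l(\kappa/2-1)}\varepsilon,\qquad\sum_{v\in W_l}|\rho_v|^{\kappa-1}\le Cq^{-l}.
$$
Summing over $l$ with $q^l>b$ gives
$$
\|Q\psi\|_\infty\le C\{b^{s-1}+b^{(\kappa-3)/2}\varepsilon\}.
$$
Take $b=\varepsilon^{2/(2s+1-\kappa)}$. ∎

We now prove the theorem. Condition (A4) holds automatically, and $\rho_j=\gamma_{z_j}/\gamma_{z_*}$. If $\kappa=1$, the intervals $I_{z_j}$ tile $I_{z_*}$, so (C) holds with $\mathcal B=\{z_*\}$. Assume from now on that $\kappa<1$.

*Upper bounds.* Let $\Delta(\theta,\theta_0)\le\varepsilon$ and put $\psi(x)=w_1\{a_0^{-1}(x)\}-x$. This function is bounded in $C^s(A)$, and $\boldsymbol\delta(t)^{\mathrm T}z=\gamma_z\psi\{a_0(t)\}$.

Consider any two profiles with nonzero contrasts and $I_{z'}\subset I_z$, and put $g=u_z^{-1}\circ u_{z'}$. Apply (6) to the coincidence $u_z(gx)=u_{z'}(x)$, square and integrate. This gives
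$$
\|\psi\circ g-(\gamma_{z'}/\gamma_z)\psi\|_{L^2(A)}\le C\varepsilon.\tag{12}
$$
Lemma 3, (7) and (9) now yield
$$
\omega(\varepsilon)\le C\varepsilon^{2(s-1)/(2s+1-\kappa)} .
$$
For $x\in\Lambda$ they give $\omega_\ell(\varepsilon)\le C\varepsilon^{2s/(2s+1)}$ for both targets. This matches (10), because no index has a critical point. Condition (4) holds since, for $s\ge4$,
$$
\frac{2(s-1)}{2s+1}>\frac{2s+1}{4s-2}.\tag{13}
$$

*Lower bound.* Let $G=\operatorname{int}(A)\setminus\bigcup_jg_j(A)$. This open set has measure $|A|(1-\sum_j|\rho_j|)>0$.

The sets $g_v(G)$ are pairwise disjoint. If $v$ is a proper initial segment of $v'$, this follows from the definition of $G$. If neither word begins the other, the two sets lie in the disjoint interiors of $A_v$ and $A_{v'}$. Hence the open set $O=\bigcup_vg_v(G)$ has measure $|G|\sum_k(\sum_j|\rho_j|)^k=|A|$.

Fix $x_0\in O$, say $x_0=g_{\bar v}(y)$ with $y\in G$. Choose a smooth $\chi$ with compact support in $G$ and $\chi(y)=1$. For $b<|\rho_{\bar v}|$, define
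$$
\psi=cb^{s-1}\sum_{|\rho_v|>b}\rho_v\,\chi\circ g_v^{-1}.
$$
The summands have disjoint supports. So $\|\psi\|_{C^s(\mathbb R)}\le Cc$ and $|\psi(x_0)|=c|\rho_{\bar v}|b^{s-1}$.

Only words beginning with $j$ contribute to $\psi$ on $g_j(A)$. Therefore, on $A$,
$$
r_j=\psi\circ g_j-\rho_j\psi=-cb^{s-1}\rho_j\sum_{b<|\rho_v|\le b/|\rho_j|}\rho_v\,\chi\circ g_v^{-1}.
$$
These words belong to a bounded number of the sets $W_l$. By (11),
$$
\|r_j\|_{L^2(A)}^2\le Cb^{2s-2}\sum_{b<|\rho_v|\le b/|\rho_j|}|\rho_v|^3\le Cb^{2s+1-\kappa}.
$$

Now keep $\boldsymbol\beta=\boldsymbol\beta_0$, and set
$$
w_1=a_0+\psi\circ a_0,\qquad w_2=1-w_1,\qquad m=m_0\circ\varphi^{-1},\qquad\varphi(u)=u+\gamma_{z_*}\psi\{u_{z_*}^{-1}(u)\}.
$$
The chain rule gives $m^{(k)}=m_0^{(k)}\circ\varphi^{-1}+O(c)$ for $1\le k\le s$. Also $m(0)=m_0(0)+O(c)$ and $\|w_1-a_0\|_{C^s}=O(c)$. By (A3), this parameter lies in $\Theta$ for a small fixed $c$.

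The risk curve of $z_*$ is unchanged. At $x=a_0(t)$, the new and the true risks of $z_j$ are, respectively,
$$
m\{u_{z_j}(x)+\gamma_{z_*}\rho_j\psi(x)\}\quad\text{and}\quad m\{u_{z_j}(x)+\gamma_{z_*}\psi(g_jx)\}.
$$
They differ by at most $C|r_j(x)|$. Hence $\Delta(\theta,\theta_0)\le Cb^{(2s+1-\kappa)/2}$.

At $x_0$, the weight changes by $|\psi(x_0)|$. At $u=u_{z_*}(x_0)$, the link changes by
$$
|m(u)-m\{\varphi(u)\}|\ge|\gamma_{z_*}\psi(x_0)|/R .
$$
Both moduli are therefore at least $c(x_0)\,\varepsilon^{2(s-1)/(2s+1-\kappa)}$ for small $\varepsilon$. Theorem 1 completes the proof. ∎

## Appendix E: Proof of Theorem 4

Condition (A4) holds in both cases. We show that
$$
\omega(\varepsilon)\le C\xi\log(1/\xi),\qquad\xi=\varepsilon^{2(s-1)/(2s+1)} .
$$
This gives identifiability and, by (13), condition (4). The general rate bounds then follow from Theorem 1 and (10). By (7) and (9), it suffices to bound $\boldsymbol\delta=\mathbf w-\mathbf w_0$ when $\Delta(\theta,\theta_0)\le\varepsilon$.

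(a) Distinct profiles whose curves meet have distinct contrasts. Order each pair so that $0<\gamma_{z'}/\gamma_z<1$. The map $u_z^{-1}\circ u_{z'}$ is then an increasing contraction with its fixed point in $A$. So it maps $A$ into $A$, and (12) applies.

The two pairs give two maps with different fixed points. For a large fixed $k$, their $k$th iterates have disjoint images. By telescoping (12), these iterates satisfy the hypothesis of Lemma 3. Hence $\sup|\boldsymbol\delta|\le C\xi$.

(b) Use $x=w_{01}(t)$ as the coordinate on $A=I_{\mathbf e_1}$. Put $\psi(x)=\delta_1(t)$ and $\tau_j(x)=w_{0j}(t)$ for $j\ge2$. Each $\tau_j$ maps $A$ into $A$. By (6) and (9),
$$
\delta_j(t)=\psi(\tau_jx)+O(\varepsilon^{2s/(2s+1)}).\tag{14}
$$
Since $\sum_j\delta_j=0$, the function $r=\psi+\sum_{j\ge2}\psi\circ\tau_j$ is uniformly $O(\varepsilon^{2s/(2s+1)})$. It is bounded in $C^s$, so $\|r'\|_\infty\le C\xi$ by (9).

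The functions $p_j=-\tau_j'$ are positive and sum to one. There are at least two of them, so $p\le p_j\le q$ for constants $0<p\le q<1$. Differentiating the definition of $r$ gives
$$
\psi'=P\psi'+r',\qquad P\phi=\sum_{j\ge2}p_j\,\phi\circ\tau_j .
$$

We show that $P$ damps oscillations geometrically, by an argument of the type introduced by Doeblin and Fortet (1937). We have $\operatorname{osc}(P\phi)\le\operatorname{osc}\phi$ and $\operatorname{Lip}(P\phi)\le q\operatorname{Lip}\phi+C\operatorname{osc}\phi$. Moreover, $P^k\phi(x)$ is an average that puts weight at least $p^k$ on $\phi(\tau_2^kx)$. Thus, with $C_1$ independent of $k$,
$$
\begin{pmatrix}\operatorname{osc}P^k\phi\\ \operatorname{Lip}P^k\phi\end{pmatrix}\le
\begin{pmatrix}1-p^k&p^kq^k\\ C_1&q^k\end{pmatrix}
\begin{pmatrix}\operatorname{osc}\phi\\ \operatorname{Lip}\phi\end{pmatrix}.
$$
This matrix has spectral radius below one once $(C_1+1)q^k<1$. Hence $\operatorname{osc}(P^K\psi')\le Ce^{-cK}$ for all $K$.

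Now use $\psi'=P^K\psi'+\sum_{k<K}P^kr'$ with $K$ of order $\log(1/\xi)$. It gives $\operatorname{osc}\psi'\le C\xi_1$, where $\xi_1=\xi\log(1/\xi)$. So $\psi(x)=c_0+c_1x+O(\xi_1)$ for some numbers $c_0$ and $c_1$.

Because $x+\sum_{j\ge2}\tau_jx=1$, the bound on $r$ gives $dc_0+c_1=O(\xi_1)$. By hypothesis, there is an $x$ with $\tau_2x+\tau_3x\in A$. At this point, (6) and (14) give
$$
\psi(\tau_2x)+\psi(\tau_3x)=\psi(\tau_2x+\tau_3x)+O(\xi_1),
$$
so $c_0=O(\xi_1)$. Therefore $\psi=O(\xi_1)$, and (14) gives $\sup|\boldsymbol\delta|\le C\xi_1$.

*Sharpness of the exponent.* Let $d=3$ and $\tau x=(1-x)/2$. Take $\mathbf w_0=(x,\tau x,\tau x)^{\mathrm T}$ with $x=(1+t)/4$. The hypotheses of (b) hold, with $A=[1/4,1/2]$ and $\tau(A)=[1/4,3/8]$.

Let $\chi$ be a smooth bump with compact support in $(3/8,1/2)$, and let $b=2^{-K}$. Define
$$
\psi=cb^{s-1}\sum_{k=0}^K(-1/2)^k\chi\circ\tau^{-k}\quad\text{on }A .
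$$
Extend $\psi$ to $[1/2,3/4]$ by $\psi(1-u)=-\psi(u)$, and by zero elsewhere. Set
$$
w_1=x+\psi(x),\qquad w_2=w_3=(1-w_1)/2,\qquad m=m_0\circ(\mathrm{id}+\psi)^{-1}.
$$
As in Appendix D, this parameter lies in $\Theta$ for small $c$.

Each of the eight risk curves changes by at most $R|\psi(\tau x)+\psi(x)/2|$. This quantity is $O(b^s)$ on a set of length $O(b)$ and vanishes elsewhere. Hence $\Delta(\theta,\theta_0)\le Cb^{s+1/2}$, while $w_1$ changes by $cb^{s-1}\chi(x)$ for $x\in(3/8,1/2)$. It follows that $\omega_{w_1(t)}(\varepsilon)\ge c(t)\,\varepsilon^{2(s-1)/(2s+1)}$ for every $t\in(1/2,1)$ and small $\varepsilon$. ∎

## References

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* **296** 625–635.

Bierens, H. J. and Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. *J. Econometrics* **38** 269–299.

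Carroll, R. J., Fan, J., Gijbels, I. and Wand, M. P. (1997). Generalized partially linear single-index models. *J. Amer. Statist. Assoc.* **92** 477–489.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* **83** 1199–1210.

Doeblin, W. and Fortet, R. (1937). Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* **65** 132–148.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. *Ann. Statist.* **19** 668–701.

Horowitz, J. L. and Härdle, W. (1996). Direct semiparametric estimation of single-index models with discrete covariates. *J. Amer. Statist. Assoc.* **91** 1632–1640.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.* **35** 2589–2619.

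Hutchinson, J. E. (1981). Fractals and self-similarity. *Indiana Univ. Math. J.* **30** 713–747.

Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics* **58** 71–120.

Jiang, F., Ma, Y. and Wang, Y. (2015). Fused kernel-spline smoothing for repeatedly measured outcomes in a generalized partially linear model with functional single index. *Ann. Statist.* **43** 1929–1958.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* **14** 3–86.

Kuruwita, C. N., Kulasekera, K. B. and Gallagher, C. M. (2011). Generalized varying coefficient models with unknown link function. *Biometrika* **98** 701–710.

Liu, Y., Chang, X. and Hu, Q. (2026). Minimax estimation of linear functionals in the Darcy inverse problem. arXiv:2611.01290.

Paneah, B. (2004). On the overdeterminedness of some functional equations. *Discrete Contin. Dyn. Syst.* **10** 497–505.

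Shalit, O. M. (2005). Guided dynamical systems and applications to functional and partial differential equations. M.Sc. thesis, Technion. arXiv:math/0511638.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* **83** 1185–1197.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Zhang, W., Li, D. and Xia, Y. (2015). Estimation in generalised varying-coefficient models with unspecified link functions. *J. Econometrics* **187** 238–255.
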